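\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\pimin}{\underline{\pi}}
\newcommand{\costs}{[\underline c,\overline c]}
\newcommand{\Rp}{\overline R}
\newcommand{\Rh}{\widehat R}
\newcommand{\Rt}{\widetilde R}

\title{Regulation of Algorithmic Collusion by Spot Checks:\\ Testing Calibrated Regret without Trusting the Transcript}
\author{Claude}
\date{Autonomous unpublished manuscript}

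\begin{document}
\maketitle

\begin{abstract}
\citet{HWZ} audit a pricing algorithm for collusion by testing whether its pessimistic calibrated regret is below $r$ or above $2r$. With $k$ prices in $[0,1]$, smallest positive posting probability $\pimin$, and error probability $\alpha$, their auditor reads on the order of $k^2\log(k/\alpha)/(\pimin r)^2$ rounds of the seller's records. Every record is assumed to be true.

We obtain the same guarantee against a seller who may forge any part of the transcript she submits. Our auditor verifies only $O(m\log(1/\alpha)/r)$ rounds, where $m=\min\{k,1/\pimin,1/r\}$. If the seller's pricing log is available but her sales are confidential, a second audit needs only $O(m\log(1/\alpha)/r^2)$ sales records. Both counts are bounded independently of the number of prices, the exploration probability, and the length of the transcript. Up to a constant factor, neither audit needs the market to run longer than before.

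We prove that both counts are optimal up to constant factors in all four parameters. The second audit relies on choosing its records after the fact: an auditor whose inspections are seen by the market needs $\Omega(km/r^2)$ of them.
\end{abstract}

\section{Introduction}

Pricing algorithms can learn to sustain high prices without communicating \citep{Calvano}, which leaves antitrust authorities with little of the evidence they usually rely on \citep{Harrington}. \citet{HLZ} propose that a seller who uses such an algorithm should show, from her own data, that she has low \emph{calibrated regret}. This means that no rule for replacing one price by another would have raised her profit by much. \citet{HWZ} extend the proposal to algorithms that leave some prices unexplored. They evaluate those prices in the way least favorable to the seller and call the result the \emph{pessimistic} regret.

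Their main theorem is as follows. Scale the $k$ prices so that the highest is $1$, and let $\pimin$ be the smallest positive probability with which a price is posted. Then a transcript of
\begin{equation}\label{eq:old}
T\ \ge\ 2\log\frac{2k^2}{\alpha}\cdot\Big(\frac kr\Big)^2\Big(\frac1{\pimin}+1\Big)^2
\end{equation}
rounds suffices to separate pessimistic regret at most $r$ from pessimistic regret at least $2r$ at every admissible cost, with error probability $\alpha$ \citep[Theorem~4.1]{HWZ}.

The theorem treats the transcript as fact. However, the transcript comes from the party under investigation, and a colluding seller has every reason to edit it. A regulator can check a given round against outside sources, such as payment records and a commitment that the seller lodged at the time. Each check is costly, and \eqref{eq:old} can exceed $10^{14}$ for modest parameters. This paper determines how many rounds the regulator has to check.

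\subsection{Our Contributions}

We say that the auditor \emph{opens} a round when he obtains its true record. We keep the regret notion, the unknown cost, and the thresholds $r$ and $2r$ of \citet{HWZ}, and we strengthen their theorem in two ways. Table~\ref{tab:summary} summarizes the results. Throughout,
\[
m=\min\{k,\ 1/\pimin,\ 1/r\}.
\]

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|l|}
\hline
\textbf{Setting} & \textbf{True records used} & \textbf{Reference}\\ \hline
whole transcript trusted & $O\big(k^2\log(k/\alpha)/(\pimin r)^2\big)$ & \citet{HWZ}\\ \hline
unverified report & $\Theta\big(m\log(1/\alpha)/r\big)$ & Theorems~\ref{thm:report} and~\ref{thm:lower}\\ \hline
sealed sales & $\Theta\big(m\log(1/\alpha)/r^2\big)$ & Theorems~\ref{thm:sealed} and~\ref{thm:lower}\\ \hline
sealed sales, visible inspections & $\Omega\big(km/r^2\big)$ & Theorem~\ref{thm:overt}\\ \hline
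\end{tabular}
\caption{Records needed to test pessimistic regret. In the last two rows the auditor knows the prices and price distributions, and the count is of sales records.}
\label{tab:summary}
\end{table}

Both of our audits allow adaptive sellers and markets. They need a horizon of order $(k\log(2\min\{k,1/r\})+\log(1/\alpha))/(\pimin r^2)$. This is of smaller order than \eqref{eq:old}, but that saving comes from a routine variance calculation. Our contribution is the number of rounds opened.

\subsubsection{Less Trust}
First, we let the seller submit any transcript she likes, with false sales, prices, and price distributions. The auditor opens $O(m\log(1/\alpha)/r)$ rounds and reaches the correct verdict about the \emph{true} regret (Theorem~\ref{thm:report}). For example, take the parameters of the simulation in \citet{HWZ}: $19$ prices up to $0.95$, threshold $6\times10^{-3}$, and $\pimin=0.01/19$. With $\alpha=0.05$, bound \eqref{eq:old} asks for about $6\times10^{14}$ trusted rounds. Our audit opens at most $41{,}000$.

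The difficulty is that a rarely posted price has importance weight up to $1/\pimin$. Forging about a $\pimin r$ fraction of the rounds can therefore change the verdict, and uniform sampling is slow to find them. Sampling by weight does not immediately help. The weights are themselves reported, so the seller can disguise a damaging round of large weight as an ordinary round. We write the regret estimate as one minus an increasing function of nonnegative \emph{evidence}, so that each round can only count in the seller's favor. She then gains nothing by hiding evidence. She has to invent it, and invented evidence appears in the report, where it can be sampled.

\subsubsection{Less Data}
Second, we consider a seller who discloses her pricing log but reports no sales. The auditor can decide after seeing $O(m\log(1/\alpha)/r^2)$ sales records (Theorem~\ref{thm:sealed}). Calibrated regret is a sum of $k$ separate maximization problems, one for each price. The bound nevertheless matches what is needed to test best-in-hindsight regret, which involves only one. Searching for the unknown cost loses only a constant factor.

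\subsubsection{Matching Lower Bounds}
Third, we show that neither count can be improved by more than a constant factor, however long the market runs (Theorem~\ref{thm:lower}). We also show that Theorem~\ref{thm:sealed} cannot be obtained by visibly subsampling the transcript as it is produced (Theorem~\ref{thm:overt}).

\subsection{Related Work}

\paragraph{Regulation of Algorithmic Collusion}
The audit framework is due to \citet{HLZ}. Pessimistic regret and its characterization are due to \citet{HWZ}, and \citet{Hartline26} gives a survey. Minimizing regret over unknown types goes back to \citet{NST}, and \citet{CKNO} develop related screens for procurement. Recent papers study other audit statistics \citep{EM}, conduct that audits miss \citep{Xu}, and the complexity of stricter requirements \citep{AZ}. To our knowledge, this literature has not treated forged transcripts or the number of records that a regret audit must verify.

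\paragraph{Spot Checks and Proofs of Proximity}
Sampling a record in proportion to the error it could contain is standard in financial and election auditing \citep{APR,Shekhar}. \citet{BS} handle missing ballots by treating them in the least favorable way. We borrow both ideas. Our part is a regret estimate for which the possible error of a round is bounded by its \emph{reported} content, although its true importance weight is unknown. Our report model is in the spirit of non-interactive proofs of proximity \citep{GR}. Proposition~\ref{prop:interactive} applies a known recursive sampling protocol \citep{GVW,RVW} to our estimate. \citet{Azar} study interactive verification of counts in a database.

\paragraph{Query Complexity}
\citet{PSTW} show that finding an $r$-optimal price for a fixed demand curve takes $\widetilde\Theta(r^{-3})$ pricing queries. Our lower bounds use the equal-revenue instances found there and in \citet{KL}, with the usual change of measure \citep{KCG}. Theorem~\ref{thm:sealed} adapts three known techniques: computing a noisy OR \citep{FRPU}, the work-investment method of \citet{Levin}, and interval shrinking for noisy convex minimization \citep{AFHKR}. The hidden drift in Theorem~\ref{thm:overt} resembles the insider's strategy in \citet{Kyle}.

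\subsection{Limitations}
First, opening a round must reveal its true record, including the price distribution. As in earlier work, the posted price must really have been drawn from that distribution. We protect against false records, but not against a rigged random number generator.

Second, the market must still run for a long time. In the example above our horizon is about $9\times10^{12}$ rounds. The constants in Theorem~\ref{thm:sealed} are also large, and we have not optimized them.

Third, we inherit the definition of non-collusion. A seller whose prices are competitive at some admissible cost passes, even if that cost is not her own.

\section{Preliminaries}\label{sec:prelim}

A seller chooses prices from a set $\PP\subset[0,1]$ of $k$ levels, the highest of which is $1$. Her cost $c_0$ lies in a known interval $\costs\subseteq[0,1]$. For a general highest price $\overline p$, replace $r$ by $r/\overline p$ in all bounds. We fix $r,\alpha\in(0,1/2]$ and $\pimin\in(0,1]$, and write $a_+=\max\{a,0\}$.

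In round $t=1,\dots,T$, the seller chooses a distribution $\pi^t$ on $\PP$ with support $C^t$. The market, including her rivals, determines a non-increasing demand function $x^t:\PP\to[0,1]$. Both may depend arbitrarily on the past and on side information. Let $\FF_{t-1}$ contain the earlier rounds together with $\pi^t$ and $x^t$. Given $\FF_{t-1}$, the price $p^t$ is drawn from $\pi^t$, and the seller sells $y^t=x^t(p^t)$. The \emph{record} of the round is $(\pi^t,p^t,y^t)$, and the \emph{transcript} is the list of all records. The \emph{log} is the transcript without the sales. The seller \emph{respects the floor} if $\pi^t(p)\ge\pimin$ for all $t$ and $p\in C^t$.

\begin{definition}[\citealp{HWZ}]
The \emph{calibrated regret} at cost $c$ is
\[
\sum_{p\in\PP}\max_{q\in\PP}\frac1T\sum_t\pi^t(p)\big[(q-c)x^t(q)-(p-c)x^t(p)\big].
\]
The \emph{pessimistic regret} $\Rp(c)$ is the supremum of this quantity over all sequences of demand functions that agree with $x^t$ on $C^t$ for every $t$. The \emph{plausible} pessimistic regret is $\Rp_*=\min_{c\in\costs}\Rp(c)$.
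\end{definition}

For $q\in[0,1]$, let $z^t(q)$ be the value of $x^t$ at the highest price of $C^t$ not exceeding $q$, or $1$ if there is no such price. As in \citet{HWZ},
\begin{equation}\label{eq:pess}
\Rp(c)=\sum_p\Rp_p(c),\qquad
\Rp_p(c)=\max_{q\in\PP}\frac1T\sum_t\pi^t(p)\big[(q-c)_+z^t(q)-(p-c)x^t(p)\big]\ \ge 0.
\end{equation}
To see this, note that the highest price has a nonnegative margin, so replacing $q-c$ by $(q-c)_+$ changes no maximum. After this replacement, the regret is non-decreasing in the demands outside the supports, and $z^t$ is the largest demand function that agrees with $x^t$ on $C^t$. Nonnegativity follows by taking $q=p$.

We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality in the form of \citet{Massart}. It states that the empirical distribution function of $n$ independent copies of a real random variable is uniformly within $u$ of the true one, except with probability at most $2e^{-2nu^2}$.

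\section{A Framework of Spot-Check Audits}\label{sec:framework}

This section defines what the auditor can see and introduces the regret estimate used by both audits.

\begin{definition}[Access]
After round $T$, the auditor may open rounds of his choice, adaptively and using fresh randomness.
\begin{itemize}
\item In the \emph{report model}, he first receives a purported transcript from the seller. She may choose it with full knowledge of everything that has happened. She is \emph{truthful} if it is the true transcript.
\item In the \emph{sealed model}, he first receives the true log. Every seller counts as truthful.
\end{itemize}
\end{definition}

\begin{definition}[Correctness]\label{def:correct}
An audit is \emph{correct} if, in every market,
\begin{enumerate}
\item for every truthful seller, $\Pr[\text{she respects the floor, }\Rp_*\le r\text{, and she fails}]\le\alpha$; and
\item for every seller, $\Pr[\Rp_*\ge2r\text{ and she passes}]\le\alpha$.
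\end{enumerate}
\end{definition}

Since $\Rp_*\le\Rp(c_0)$, correctness gives both conclusions of \citet[Theorem~4.1]{HWZ} for fixed sequences $\pi^t$ and $x^t$. The second requirement also covers sellers who violate the floor.

\paragraph{Estimating Regret from Lost Sales}
Let $\eta=r/25$. Let $Q$ consist of $0$ and the lowest price of $\PP$ in each interval $[j\eta,(j+1)\eta)$, $j=0,1,\dots$, that contains a price. Then $|Q|\le\min\{k+1,26/r\}$. Let $p^t_{\mathrm{next}}$ be the next price of $C^t$ above $p^t$, or $2$ if there is none, and put
\[
J^t=[p^t,p^t_{\mathrm{next}}),\qquad \omega^t=\frac1{\max\{\pi^t(p^t),\pimin\}}.
\]
Round $t$ reveals that $z^t(q)=y^t$ for all $q\in J^t\cap[0,1]$. For $p\in\PP$ and $q\in Q$, define
\begin{equation}\label{eq:stats}
\begin{aligned}
\hat w_p&=\frac1T\sum_t\one[p^t=p], &\qquad \hat L_{pq}&=\frac1T\sum_t\pi^t(p)\,\omega^t\,\one[q\in J^t],\\
\hat S_p&=\frac1T\sum_t\one[p^t=p]\,y^t, & \hat N_{pq}&=\frac1T\sum_t\pi^t(p)\,\omega^t\,\one[q\in J^t]\,(1-y^t).
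\end{aligned}
\end{equation}
Our estimate is
\begin{equation}\label{eq:est}
\Rh(c)=\sum_p\Rh_p(c),\qquad \Rh_p(c)=\max_{q\in Q}\big\{(q-c)_+(\hat w_p-\hat N_{pq})\big\}-(p-c)\hat S_p .
\end{equation}
It presumes that a deviation to $q$ would always have sold, except to the extent that the records show lost sales. Underweighting losses to obtain a one-sided bias is a familiar device in bandit learning \citep{Neu}. Because $0\in Q$, the maximum in \eqref{eq:est} equals $\max_q(q-c)_+(\hat w_p-\hat N_{pq})_+$. Hence $\Rh_p$ is convex and piecewise linear in $c$.

Let $w_p=\frac1T\sum_t\pi^t(p)$. Call $p$ \emph{regular} if $\hat w_p>0$ and $\max\{w_p,\max_{q\in Q}\hat L_{pq}\}\le2\hat w_p$. Regularity can be checked from the log. Our horizon is
\[
T_0=\frac{2500}{\pimin r^2}\Big(k\ln\big(2\min\{k+1,26/r\}\big)+\ln\frac8\alpha\Big).
\]

\begin{lemma}[Accuracy]\label{lem:acc}
If $T\ge T_0$, there is an event $\mathcal G$ of probability at least $1-\alpha/2$ on which
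\begin{enumerate}
\item[(a)] $\Rh(c)\ge\Rp(c)-4\eta$ for all $c\in\costs$;
\item[(b)] if the seller respects the floor, $\sum_p(\Rh_p(c))_+\le\Rp(c)+3\eta$ for all $c\in\costs$;
\item[(c)] $\sum_p\hat L_{pq}\le2$ for all $q\in Q$; and
\item[(d)] the sum of $\hat w_p$ over the irregular prices is at most $2\eta$.
\end{enumerate}
\end{lemma}

Proofs not given in the main text are in Appendix~\ref{app}.

\paragraph{Evidence and Stakes}
Define the \emph{evidence} that round $t$ provides against the deviation from $p$ to $q$ by
\[
e^t_{pq}(c)=\one[p^t=p]\big(1-(q-c)_++(p-c)y^t\big)+(q-c)_+\,\pi^t(p)\,\omega^t\,\one[q\in J^t]\,(1-y^t).
\]
Evidence is nonnegative, since $1-(q-c)_+\ge c$ and $(p-c)y^t\ge-c$. Write $E_{pq}(c)=\frac1T\sum_te^t_{pq}(c)$. From \eqref{eq:est} and $\sum_p\hat w_p=1$,
\begin{equation}\label{eq:evidence}
\Rh_p(c)=\hat w_p-\min_{q\in Q}E_{pq}(c),\qquad \Rh(c)=1-\sum_p\min_{q\in Q}E_{pq}(c).
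\end{equation}
The \emph{stake} of round $t$ is
\[
v^t=2+\omega^t\,\one[J^t\cap Q\ne\emptyset].
\]
It satisfies $\sum_p\max_qe^t_{pq}(c)\le v^t$ for every $c$. The evidence and stake of a round depend only on its own record. We use a tilde for quantities computed from a report, so $\Rt$ is the report's value of $\Rh$. A report is \emph{well formed} if each of its $T$ records consists of a distribution on $\PP$, a price in its support, and a number in $[0,1]$.

\begin{lemma}[Only reported stakes matter]\label{lem:stake}
If a well-formed report agrees with the true transcript outside a set $\mathcal B$ of rounds, then for every $c\in\costs$,
\[
\Rh(c)\le\Rt(c)+\frac1T\sum_{t\in\mathcal B}\tilde v^t .
\]
\end{lemma}
\begin{proof}
The true evidence in the rounds of $\mathcal B$ is nonnegative. So for all $p$ and $q$,
\[
E_{pq}(c)\ge\widetilde E_{pq}(c)-\frac1T\sum_{t\in\mathcal B}\max_{q'\in Q}\tilde e^t_{pq'}(c).
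\]
Minimize over $q$, sum over $p$, and apply \eqref{eq:evidence} to both transcripts.
\end{proof}

\section{Testing Pessimistic Regret from an Unverified Report}\label{sec:report}

By Lemma~\ref{lem:stake}, a report that understates the regret must place substantial stake on false rounds. The audit samples accordingly.

\begin{description}
\item[Step 1] Output FAIL if the report is not well formed. Otherwise compute the reported stakes and their average $\widetilde V=\frac1T\sum_t\tilde v^t$.
\item[Step 2] Find a minimizer $\tilde c$ of the convex function $\Rt$ on $\costs$. Output FAIL if $\Rt(\tilde c)>6r/5$ or $\widetilde V>2+2|Q|$.
\item[Step 3] Draw $\big\lceil\frac{5\widetilde V}{3r}\ln\frac2\alpha\big\rceil$ rounds independently, choosing round $t$ with probability $\tilde v^t/(T\widetilde V)$, and open them.
\item[Step 4] Output PASS if every opened record matches the report, and FAIL otherwise.
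\end{description}

\begin{theorem}[Auditing an unverified report]\label{thm:report}
For every $T\ge T_0$, this audit is correct in the report model. It never opens more than
\[
\Big\lceil\frac{90\,m}{r}\ln\frac2\alpha\Big\rceil
\]
rounds, where $m=\min\{k,1/\pimin,1/r\}$.
\end{theorem}

The audit chooses all its rounds at once, so a single request for documents suffices.

\paragraph{An extension: Auditing without a report.}
A seller may object to handing over every price distribution, and a regulator may not wish to process them all. If the two can exchange messages, the report is unnecessary. Here a truthful seller is one who follows the protocol using her true transcript.

\begin{proposition}\label{prop:interactive}
For $T\ge T_0$ there is a correct interactive audit that receives neither a report nor the log. It opens at most $M=|Q|\lceil\frac5{3r}\ln\frac2\alpha\rceil=O(r^{-2}\log(1/\alpha))$ rounds, and the seller sends $O(k+M\log T)$ numbers.
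\end{proposition}

\section{Testing Pessimistic Regret with Sealed Sales}\label{sec:sealed}

In the sealed model the auditor has no claims to check, and he must estimate the regret himself.

\begin{theorem}[Auditing sealed sales]\label{thm:sealed}
For every $T\ge T_0$, there is a correct audit in the sealed model that never opens more than $O(m\log(1/\alpha)/r^2)$ rounds. The implied constant is absolute.
\end{theorem}

Let $g_p(c)=(\Rh_p(c))_+/\hat w_p$ if $p$ is regular, and $g_p(c)=1$ otherwise. By \eqref{eq:evidence}, $g_p(c)\in[0,1]$. The audit tests the minimum of the convex function
\[
F(c)=\sum_p\hat w_p\,g_p(c).
\]
This is a minimum over costs of an average over prices of a maximum over deviations. We handle the three operations one at a time.

\begin{definition}
Fix the log, and let $\rho>1$. A function $g$ of the sales with values in $[0,1]$ is \emph{$(\kappa,\rho)$-testable} if, for every threshold $\delta>0$, some procedure opens at most $\kappa/\delta^2$ rounds and
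\begin{itemize}
\item answers LOW with probability at least $3/4$ whenever $g\le\delta$, and
\item answers HIGH with probability at least $3/4$ whenever $g\ge\rho\delta$.
\end{itemize}
\end{definition}

For $\delta\ge1$ one can answer LOW without opening anything. A majority vote reduces the error to any $\beta\le1/4$ and multiplies the number of opened rounds by $O(\log(1/\beta))$.

\begin{lemma}[Combining tests]\label{lem:combine}
Let $1<\rho\le2$.
\begin{enumerate}
\item[(i)] The maximum of $b$ functions that are $(\kappa,\rho)$-testable is $(16b\kappa,\rho)$-testable.
\item[(ii)] An average, with known weights, of any number of $(\kappa,\rho)$-testable functions is $(O(\kappa),1.1\rho)$-testable.
\item[(iii)] If $f(c)$ is continuous and convex in $c\in\costs$, and is $(\kappa,\rho)$-testable for each $c$, then $\min_cf(c)$ is $(O(\kappa),1.1\rho)$-testable.
\end{enumerate}
\end{lemma}

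Part (ii) saves the factor $k$. The auditor draws a sequence of prices, tests the $j$th at a threshold proportional to $j$, and counts the HIGH answers. The count estimates the average regret. The effort spent on the $j$th price falls roughly as $1/j^2$, so the total is a constant multiple of the effort spent on the first.

\begin{lemma}[Testing one price]\label{lem:one}
For every $p$ and $c$, the function $g_p(c)$ is $(O(m),1.1)$-testable.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sealed}]
By Lemma~\ref{lem:one} and parts (ii) and (iii) of Lemma~\ref{lem:combine}, $\min_cF(c)$ is $(O(m),1.1^3)$-testable. Test it at $\delta=6r/5$ with error $\alpha/2$, and output PASS exactly when the answer is LOW.

Suppose $\mathcal G$ holds. Since $\Rh_p\le\hat w_p$, we have $F\ge\Rh\ge\Rp-r/5$ by Lemma~\ref{lem:acc}(a). So $\Rp_*\ge2r$ implies $\min F\ge1.5\delta>1.1^3\delta$. If the seller respects the floor, parts (b) and (d) give $F\le\Rp+5\eta=\Rp+r/5$. So $\Rp_*\le r$ implies $\min F\le\delta$. In either case, a wrong verdict requires that $\mathcal G$ fail or that the test err, and each has probability at most $\alpha/2$.
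\end{proof}

\paragraph{An extension: Many unknown costs.}
A seller's cost may differ between stores or between months. Suppose that each round has one of $\Lambda$ labels, which is fixed before the price is drawn and appears in the record and the log. Let $\Rp^\ell(c)$ be \eqref{eq:pess} with the sums over $t$ restricted to label $\ell$, still divided by $T$. Allow each label its own cost and its own deviations by redefining $\Rp_*=\sum_\ell\min_{c\in\costs}\Rp^\ell(c)$.

\begin{corollary}\label{cor:labels}
If $T\ge\Lambda T_0$, then Theorems~\ref{thm:report} and~\ref{thm:sealed} hold for this $\Rp_*$. The bounds on the number of opened rounds do not depend on $\Lambda$.
\end{corollary}

\section{Fewer Checks Do Not Suffice}\label{sec:lower}

Both audits are optimal, even when the cost is known and the market is stationary.

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $\pimin\le1/2$, $r\le1/100$, $\alpha\le1/10$, and $T\ge2r^{-2}\ln(2/\alpha)$. There are a set of $k$ prices, a market, and a truthful seller with known cost $0$ who respects the floor, on which
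\begin{enumerate}
\item every correct audit in the report model opens $\Omega(m\log(1/\alpha)/r)$ rounds in expectation; and
\item every correct audit in the sealed model opens $\Omega(m\log(1/\alpha)/r^2)$ rounds in expectation.
\end{enumerate}
\end{theorem}

The seller in the proof uses the same distribution in every round, so her calibrated and best-in-hindsight regrets coincide. Thus the same lower bounds hold for the weaker notion. A regulator saves at most a constant factor in opened rounds by settling for it.

The audit of Theorem~\ref{thm:sealed} examines a few prices closely and most prices hardly at all. This works because nobody learns which prices are examined while the market is running. Call an audit in the sealed model \emph{overt} if it must decide whether to open round $t$ during that round, after seeing $\pi^t$ and $p^t$, and later demand may depend on its decisions.

\begin{theorem}\label{thm:overt}
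Let $k\ge2$, $\pimin\le1/2$, $r\le1/2304$, and $\alpha\le1/10$. There are a set of $k$ prices, a market, and a seller with known cost $0$ who respects the floor, on which, for all sufficiently large $T$, every correct overt audit opens $\Omega(km/r^2)$ rounds in expectation.
\end{theorem}

At fixed $\alpha$, visible monitoring therefore needs $\Omega(k)$ times as many sales records as requiring their retention and inspecting them later.

\section{Conclusion}

The guarantee of \citet{HWZ} holds without a trusted transcript. It is enough to verify $O(r^{-2}\log(1/\alpha))$ rounds of a report, or to read $O(r^{-3}\log(1/\alpha))$ sales records alongside the log, for any number of prices and any exploration floor. We determined both counts up to constant factors. Two questions remain open: (a) what can be certified when the seller can slightly bias her random draws, and (b) how many records are needed when her cost changes at times unknown to the auditor.

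\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:acc}}

\begin{proof}
Write $\E_t=\E[\,\cdot\mid\FF_{t-1}]$. We have $q\in J^t$ exactly when $p^t$ is the highest price of $C^t$ not exceeding $q$. If there is no such price, then $q\notin J^t$ and $z^t(q)=1$. Hence
\begin{equation}\label{eq:means}
\E_t\big[\omega^t\one[q\in J^t]\big]\le1,\qquad
\E_t\big[\omega^t\one[q\in J^t](1-y^t)\big]\le1-z^t(q).
\end{equation}
The second inequality is an equality if $\pi^t$ respects the floor.

\paragraph{Concentration.}
Each statistic in \eqref{eq:stats} has the form $\frac1T\sum_tf^t_{pq}$ with $f^t_{pq}\ge0$. For $\hat w$ and $\hat S$, the summand does not depend on $q$. For every map $\sigma:\PP\to Q$, the sum $\sum_pf^t_{p\sigma(p)}$ is at most $1/\pimin$ and has conditional mean at most $1$.

Fix $\sigma$ and signs $\xi\in\{-1,1\}^{\PP}$, and let $Z^t=\sum_p\xi_pf^t_{p\sigma(p)}$. Then $|Z^t|\le1/\pimin$ and $\E_t[(Z^t)^2]\le\E_t|Z^t|/\pimin\le1/\pimin$. Take $\lambda=\pimin\eta/2$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
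\[
\E_t\,e^{\lambda(Z^t-\E_tZ^t)}\le e^{\lambda^2/\pimin}.
\]
Iterating over $t$ and applying Markov's inequality gives
\[
\Pr\Big[\sum_t(Z^t-\E_tZ^t)\ge\eta T\Big]\le e^{-\lambda\eta T+\lambda^2T/\pimin}=e^{-\pimin\eta^2T/4}\le\frac{\alpha}{8\,(2|Q|)^k}.
\]
Let $\mathcal G$ be the event that none of these deviations occurs, for any of the four statistics and any of the $(2|Q|)^k$ pairs $(\sigma,\xi)$. Then $\Pr[\mathcal G]\ge1-\alpha/2$. Let $d^w_p,d^S_p,d^L_p,d^N_p$ be the values of
\[
\max_{q\in Q}\Big|\frac1T\sum_t\big(f^t_{pq}-\E_tf^t_{pq}\big)\Big|
\]
for the four statistics. Choosing $\sigma$ and $\xi$ to attain these maxima shows that, on $\mathcal G$, each of the four has sum over $p$ at most $\eta$.

\paragraph{Parts (a) and (b).}
Let $D_p(q)=\frac1T\sum_t\pi^t(p)z^t(q)$. This function is non-increasing and takes values in $[0,w_p]$. Rounding a price down to $Q$ lowers its margin by less than $\eta$ and does not lower $D_p$. The point $0\in Q$ contributes the value $0$. Therefore
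\[
0\le\max_{q\in\PP}(q-c)_+D_p(q)-\max_{q\in Q}(q-c)_+D_p(q)\le\eta w_p .
\]
By \eqref{eq:means}, $\hat w_p-\hat N_{pq}\ge D_p(q)-d^w_p-d^N_p$. If the floor is respected, then also $\hat w_p-\hat N_{pq}\le D_p(q)+d^w_p+d^N_p$. Moreover, $\hat S_p$ is within $d^S_p$ of $\frac1T\sum_t\pi^t(p)x^t(p)$. Put $d_p=d^w_p+d^N_p+d^S_p$. All margins lie in $[-1,1]$, so for every $c$,
\begin{equation}\label{eq:perprice}
\Rh_p(c)\ge\Rp_p(c)-\eta w_p-d_p,\qquad\text{and under the floor}\qquad \Rh_p(c)\le\Rp_p(c)+d_p .
\end{equation}
Summing the first inequality gives (a). The right side of the second is nonnegative, so it also bounds $(\Rh_p(c))_+$. Summing gives (b).

\paragraph{Parts (c) and (d).}
By \eqref{eq:means}, $\hat L_{pq}\le w_p+d^L_p$. Summing over $p$ gives (c). If $p$ is irregular and $\hat w_p>0$, then $2\hat w_p<w_p+d^L_p\le\hat w_p+d^w_p+d^L_p$. Thus $\hat w_p<d^w_p+d^L_p$, which gives (d).
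\end{proof}

\subsection{Proof of Theorem~\ref{thm:report}}

\begin{proof}
Every reported stake is at most $2+1/\pimin$. So whenever Step~3 is reached,
\[
\widetilde V\le2+\min\{2|Q|,1/\pimin\}\le54m,
\]
and the bound on the number of opened rounds follows. For correctness, condition on a history in $\mathcal G$ and on the report.

\begin{enumerate}
\item Suppose that the seller is truthful, respects the floor, and has $\Rp_*\le r$. Lemma~\ref{lem:acc}(b) gives $\Rt(\tilde c)\le r+3\eta\le6r/5$. Lemma~\ref{lem:acc}(c) gives
\[
\widetilde V\le2+\sum_{q\in Q}\frac1T\sum_t\omega^t\one[q\in J^t]=2+\sum_{q\in Q}\sum_p\hat L_{pq}\le2+2|Q|.
\]
Every opened record matches the report, so she passes.

\item Suppose that $\Rp_*\ge2r$ and that the report reaches Step~3. Then $\Rt(\tilde c)\le6r/5$, while $\Rh(\tilde c)\ge9r/5$ by Lemma~\ref{lem:acc}(a). By Lemma~\ref{lem:stake}, the false rounds have total reported stake at least $3rT/5$. Each draw therefore finds a false round with probability at least $3r/(5\widetilde V)$. All draws miss with probability at most $\alpha/2$.
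\end{enumerate}
Adding the probability that $\mathcal G$ fails proves both requirements.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:interactive}}

\begin{proof}
The seller names a cost $c\in\costs$ and numbers $b_p\ge0$ with $\sum_pb_p=1-6r/5$. She claims that $E_{pq}(c)\ge b_p$ for all $p$ and $q$. The auditor runs $\lceil\frac5{3r}\ln\frac2\alpha\rceil$ trials in sequence. In each trial he draws $p$ with probability proportional to $b_p$ and challenges the claim for every $q\in Q$.

A challenge concerns a claim that the sum of $e^t_{pq}(c)/T$ over a set of rounds is at least some $a>0$. Initially the set contains all rounds and $a=b_p$. If the set is a single round, the auditor opens it and checks the claim. Otherwise he halves the set, and the seller makes nonnegative claims $a_1,a_2$ for the halves, with $a_1+a_2=a$. He continues with half $i$ with probability $a_i/a$. The seller passes if she survives every challenge. The stated counts are immediate.

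Work on $\mathcal G$. If the seller respects the floor and $\Rp_*\le r$, then Lemma~\ref{lem:acc}(b) and \eqref{eq:evidence} show that she can make true initial claims. A true claim can always be split into true claims, so she passes.

For the second requirement, a claim $a$ about a set with true sum $s$ survives with probability at most $s/a$, whatever the seller does. This is clear for a single round. By induction, the probability for a larger set is at most $\sum_{i:a_i>0}(a_i/a)(s_i/a_i)\le s/a$, since the true sums $s_i$ of the halves are nonnegative. If $\Rp_*\ge2r$, then given the earlier trials, she survives a trial with probability at most
\[
\sum_{p:b_p>0}\frac{b_p}{1-6r/5}\min_{q\in Q}\frac{E_{pq}(c)}{b_p}
\le\frac{1-\Rh(c)}{1-6r/5}\le\frac{1-9r/5}{1-6r/5}\le1-\frac{3r}5 .
\]
She survives all trials with probability at most $\alpha/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:combine}}

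\begin{proof}
Fix the transcript and $\delta<1$. Every call to a test uses fresh randomness.

\paragraph{Part (i).}
Take the functions in turn. Test the current function repeatedly at threshold $\delta$, and declare it \emph{cleared} once its LOW answers outnumber its HIGH answers by two. Answer LOW if all functions are cleared within $16b$ calls in total. Otherwise stop and answer HIGH.

If every function is at most $\delta$, each difference of counts is a random walk with drift at least $1/2$. It reaches $2$ in at most $4$ steps in expectation. By Markov's inequality, the budget is exceeded with probability at most $1/4$. If some function is at least $\rho\delta$, its walk steps up with probability at most $1/4$. The probability that it ever reaches $2$ is then at most $(1/3)^2$.

\paragraph{Part (ii).}
Let $g$ be the value of a function drawn according to the weights, so that the average is $\E g$. Put $u=\delta/2000$. For $j=1,\dots,\lceil1/u\rceil$, draw a function independently and test it at threshold $ju$ with error $\beta_j=1/(4j^2)$. Let $H$ be the number of HIGH answers. Answer HIGH exactly when $H\ge2100$. The number of opened rounds is at most
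\[
\sum_jO(\log(2j))\,\frac{\kappa}{(ju)^2}=O(\kappa/\delta^2).
\]
The $j$th answer is HIGH with probability between $\Pr[g\ge\rho ju]-\beta_j$ and $\Pr[g>ju]+\beta_j$. Since $\sum_j\beta_j<1/2$, summing over $j$ gives
\[
\frac{\E g}{\rho u}-\frac32\le\E H\le\frac{\E g}{u}+\frac12 .
\]
Also $\operatorname{Var}H\le\E H$, because $H$ is a sum of independent indicators. If $\E g\le\delta$, then $\E H\le2000.5$, and Chebyshev's inequality bounds the error by $2000.5/99.5^2<1/4$. If $\E g\ge1.1\rho\delta$, then $\E H\ge2198.5$, and the error is at most $\E H/(\E H-2100)^2\le2198.5/98.5^2<1/4$.

\paragraph{Part (iii).}
Put $\delta_j=1.1\cdot4^j\delta$ and $G_j=400\cdot8^j$. Let $j^*$ be the least $j\ge0$ with $\delta_j\ge1$, and let $I_{j^*}=\costs$. Run the following stage for $j=j^*,\dots,0$. Take $G_j+1$ equally spaced points of $I_j$, including its endpoints. Test $f$ at each point, with threshold $\delta_j$ and error $2^{-j-3}/(G_j+1)$. If no answer is LOW, stop and answer HIGH. Otherwise let $I_{j-1}$ be the convex hull of the points with answer LOW. If stage $0$ is completed, answer LOW. The number of opened rounds is at most
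\[
\sum_{j\ge0}O\big(8^j(j+1)\big)\frac{\kappa}{16^j\delta^2}=O(\kappa/\delta^2).
\]

With probability at least $3/4$ no test errs; assume this. A point with answer LOW in stage $j$ has $f<\rho\delta_j$. In particular, the final answer is HIGH if $\min f\ge\rho\delta_0=1.1\rho\delta$. By convexity, we also have $f\le\rho\delta_{j+1}\le8\delta_j$ on $I_j$ for $j<j^*$. The bound $f\le8\delta_j$ holds for $j=j^*$ as well.

Now suppose that $\min f\le\delta$. In stage $j$, let $c^*$ minimize $f$ on $I_j$, and let $c'$ be the endpoint of $I_j$ farther from $c^*$. Some grid point has the form $(1-\gamma)c^*+\gamma c'$ with $0\le\gamma\le2/G_j$. By convexity and $f\ge0$, its value is at most
\[
f(c^*)+16\delta_j/G_j=f(c^*)+0.044\cdot2^{-j}\delta .
\]
These increments sum to less than $0.1\delta$. By induction over the stages, this grid point has value at most $1.1\delta\le\delta_j$, so it receives the answer LOW and belongs to $I_{j-1}$. Every stage is therefore completed, and the final answer is LOW.
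\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}}

\begin{proof}
If $p$ is irregular, then $g_p(c)=1$ is known from the log. Let $p$ be regular and put $a^t=\pi^t(p)\omega^t/(T\hat w_p)$. These weights are known from the log, and regularity gives
\[
\sum_ta^t\le\frac2{\pimin},\qquad \sum_{t:\,q\in J^t}a^t\le2\quad\text{for every }q\in Q.
\]

Partition $Q$ into blocks from left to right. A block starts at the lowest unassigned point $q_0$ and contains every $q\in Q$ with $q\ge q_0$ and $\sum_{t:\,q_0<p^t\le q}a^t\le1$. If $q_0$ and $q_0'$ start consecutive blocks, the rounds with $p^t\in(q_0,q_0']$ have total weight more than $1$. So there are at most $\min\{|Q|,1+2/\pimin\}=O(m)$ blocks.

If $J^t$ meets a block $B$ that starts at $q_0$, then either $q_0\in J^t$ or $q_0<p^t\le\max B$. Hence
\[
A_B:=\sum_{t:\,J^t\cap B\ne\emptyset}a^t\le3 .
\]
We have $g_p(c)=\max_Bh_B$, where
\[
h_B=\Big(\max_{q\in B}\big\{(q-c)_+(1-\hat N_{pq}/\hat w_p)\big\}-(p-c)\hat S_p/\hat w_p\Big)_+ .
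\]
By Lemma~\ref{lem:combine}(i), it suffices to show that each $h_B$ is $(O(1),1.1)$-testable.

The ratio $\hat S_p/\hat w_p$ is the mean of $y^t$ over the rounds with $p^t=p$, and the auditor can sample these rounds uniformly. If $A_B=0$, then $\hat N_{pq}=0$ for all $q\in B$. Otherwise, draw a round $t$ with $J^t\cap B\neq\emptyset$, with probability $a^t/A_B$, and open it. With probability $1-y^t$ set $(X,X')=(p^t,p^t_{\mathrm{next}})$, and otherwise set $(X,X')=(2,2)$. Then for every $q\in B$,
\[
\hat N_{pq}/\hat w_p=A_B\big(\Pr[X\le q]-\Pr[X'\le q]\big).
\]
By Hoeffding's inequality and the DKW inequality, $O(1/\delta^2)$ independent draws estimate $\hat S_p/\hat w_p$ and all these ratios to within $\delta/50$, simultaneously, with probability at least $3/4$. This determines $h_B$ to within $0.04\delta$. Answer LOW exactly when the estimate is at most $1.05\delta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:labels}}

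\begin{proof}
Replace the index $p$ by the pair $(\ell,p)$, and multiply each summand in the statistics, in $w_p$, and in the evidence by the indicator that round $t$ has label $\ell$. The union bound in Lemma~\ref{lem:acc} now has $(2|Q|)^{\Lambda k}$ terms per statistic, which $T\ge\Lambda T_0$ accommodates. The inequalities \eqref{eq:perprice} hold separately for each index and for all costs, so they can be summed with a different cost for each label.

Each round contributes only to its own label. Its stake is therefore unchanged, and Lemma~\ref{lem:stake} and the proof of Theorem~\ref{thm:report} apply with a vector of costs.

In the sealed model, the minimum of $F$ over cost vectors is an average over labels, weighted by their known frequencies. Each term is $(O(m),1.1^3)$-testable as before. By Lemma~\ref{lem:combine}(ii), the average is $(O(m),1.1^4)$-testable. Since $1.1^4<1.5$, the proof of Theorem~\ref{thm:sealed} applies.
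\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $\Delta=12r$ and $n=\lfloor\min\{k,1/\pimin,1/(4\Delta)\}\rfloor$. Then $n\ge2$ and $n=\Omega(m)$. For $i=0,\dots,n-1$, put
\begin{equation}\label{eq:equalrev}
q_i=\frac n{n+i}\in\Big(\frac12,1\Big],\qquad \mu_i=\frac{n+i}{4n}\in\Big[\frac14,\frac12\Big),
\end{equation}
so that $q_i\mu_i=1/4$. The other $k-n$ prices lie in $(0,1/8]$ and have demand $1$. In every round the seller draws uniformly from $q_0,\dots,q_{n-1}$, which respects the floor.

In the \emph{base market}, $x^t(q_j)=\one[U^t\le\mu_j]$, where the $U^t$ are independent and uniform on $[0,1]$. \emph{Market $i$} is the same, except that $\mu_i$ is replaced by $\mu_i+\Delta$. Since $\Delta\le1/(4n)$, demand remains non-increasing in price, and $\mu_i+\Delta\le1/2$.

If the time averages of demand equaled their expectations, the pessimistic regret would be $0$ in the base market and $(1-1/n)q_i\Delta\ge3r$ in market $i$. By the DKW inequality and the bound on $T$, all averages are within $r/2$ of their expectations with probability at least $1-\alpha$. The regret is then at most $r$ in the base market and at least $2r$ in market $i$. So a correct audit passes the truthful seller in the base market with probability at least $1-2\alpha$. In market $i$, it passes the seller with probability at most $2\alpha$, whatever she reports.

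Let $K_i$ be the Kullback--Leibler divergence of the law of the auditor's view in the base market from its law in market $i$. By the data processing inequality and $\alpha\le1/10$,
\begin{equation}\label{eq:kl}
K_i\ge(1-4\alpha)\ln\frac{1-2\alpha}{2\alpha}\ge\frac13\ln\frac1\alpha .
\end{equation}
Let $M_i$ be the expected number of distinct rounds with price $q_i$ that the audit opens in the base market.

\begin{enumerate}
\item In the report model, let the seller in market $i$ change each sale at price $q_i$ into a non-sale, independently with probability $\Delta/(\mu_i+\Delta)$. Her report then has exactly the law of a truthful report in the base market. Given the report, the true records are independent. Only a reported non-sale at $q_i$ can be false, and it is false with probability $\Delta/(1-\mu_i)\le2\Delta\le1/4$. The chain rule for divergence gives $K_i\le-M_i\ln(1-2\Delta)\le4\Delta M_i$.

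\item In the sealed model, the log has the same law in all the markets. Given the log, the sales are independent, and only those at $q_i$ change their law. Each such opened sale contributes the divergence between Bernoulli laws with means $\mu_i$ and $\mu_i+\Delta$. This is at most $\Delta^2/((\mu_i+\Delta)(1-\mu_i-\Delta))\le16\Delta^2/3$. Hence $K_i\le16\Delta^2M_i/3$.
\end{enumerate}
In each case, combine the bound with \eqref{eq:kl} and sum over the $n$ values of $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:overt}}

\begin{proof}
Let $\Delta=192r$ and $n=\lfloor\min\{k/2,1/(2\pimin),1/(12\Delta)\}\rfloor$. Then $n\ge1$ and $n=\Omega(m)$. Take $q_i$ and $\mu_i$ as in \eqref{eq:equalrev}. The other $K=k-n\ge k/2$ prices $s_1,\dots,s_K$ lie in $[1/4-r/2,1/4]$ and always have demand $1$.

Round $t$ has \emph{type} $j$ if $t\equiv j\pmod K$. In such a round the seller posts $s_j$ with probability $1/2$ and each $q_i$ with probability $1/(2n)$. She respects the floor, and $z^t=x^t$ on $\PP$. Below, $o(1)$ refers to $T\to\infty$ and is uniform over audits.

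In the base market, $x^t(q_i)=\one[U^t\le\mu_i]$ with independent uniform $U^t$. Every price has expected revenue in $[1/4-r/2,1/4]$. So the regret is at most $r$ with probability $1-o(1)$, and a correct audit passes with probability at least $1-\alpha-o(1)$. Let $M$ be the expected number of rounds it opens. Suppose for contradiction that $M\le Kn/(1280\Delta^2)$.

\paragraph{A market that looks the same.}
For each pair $(j,i)$, draw an independent uniform sign $H_{ji}$ and start a state $\theta_{ji}$ at $0$. The pair is \emph{live} while $|\theta_{ji}|\le1/2$. In a round of type $j$, let
\[
x^t(q_i)=\begin{cases}\one\big[U^t\le\mu_i+\Delta(H_{ji}-\theta_{ji})\big]&\text{if $(j,i)$ is live},\\ \one[U^t\le\mu_i]&\text{otherwise}.\end{cases}
\]
Each threshold is within $3\Delta/2\le1/(8n)$ of $\mu_i$. The thresholds therefore stay ordered and in $[0,1]$, and demand is non-increasing in price. The state of a pair changes only when the pair is live and the auditor opens a round of type $j$ with price $q_i$. It is then updated by
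\[
\theta_{ji}\leftarrow\theta_{ji}+\Delta(1-\theta_{ji}^2)\,\frac{y^t-\mu_i}{\mu_i(1-\mu_i)} .
\]

We claim that, given the auditor's view, the signs are independent with means $\theta_{ji}$. This holds initially, and the log carries no information about the signs. Suppose it holds before a round of a live pair is opened, and drop the subscripts. The conditional probability of a sale is $\E[\mu+\Delta(H-\theta)]=\mu$. The likelihood involves only this pair's sign, so independence is preserved. By Bayes' rule, the mean of $H$ becomes $\theta+\Delta(1-\theta^2)/\mu$ after a sale and $\theta-\Delta(1-\theta^2)/(1-\mu)$ after a non-sale. This is the stated update, and other opened rounds are uninformative. The claim follows by induction.

In particular, every opened sale has the same conditional law as in the base market. The auditor's whole view therefore has the same law in both markets, and so do his verdict and the number of rounds he opens.

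\paragraph{Its regret is high.}
Each $\theta_{ji}$ is a martingale with respect to the auditor's view. Each opened round moves at most one state, by at most $4\Delta$. So at the end, $\E\sum_{j,i}\theta_{ji}^2\le16\Delta^2M$. The expected number of pairs that are no longer live is thus at most $64\Delta^2M\le Kn/20$.

Let $Y\le Kn$ count the pairs that have $H_{ji}=1$ and stay live throughout. Then $\E Y\ge0.45Kn$, and
\[
\Pr[Y\ge Kn/8]\ge\frac{0.45-0.125}{1-0.125}>\frac13 .
\]
On this event, at least $K/8$ types $j$ have such a pair $(j,i)$. In every round of such a type, the threshold at $q_i$ is at least $\mu_i+\Delta/2$. By the Azuma--Hoeffding inequality, with probability $1-o(1)$ the average demand of every pair is within $o(1)$ of its average threshold. Replacing $s_j$ by $q_i$ then gains at least
\[
q_i(\mu_i+\Delta/2)-s_j-o(1)\ge\Delta/4-o(1)
\]
per unit of weight, and $s_j$ has weight $1/(2K)+o(1)$. The other terms of the regret are nonnegative. So with probability at least $1/3-o(1)$, the regret is at least $\Delta/64-o(1)=3r-o(1)$.

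In this market, the seller therefore passes and has regret at least $2r$ with probability at least $1/3-\alpha-o(1)$. For large $T$ this exceeds $\alpha$, which contradicts correctness. Hence $M>Kn/(1280\Delta^2)=\Omega(km/r^2)$.
\end{proof}

\end{document}
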